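\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{\bf Lyapunov Exponents of Hybrid Stochastic Heat Equations with Non-commuting Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear stochastic heat equations on a bounded domain whose diffusion matrix, drift, potential and multiplicative noise depend on the space variable and are switched by an irreducible finite Markov chain. The coefficients are bounded and measurable, and the diffusion matrices are symmetric and uniformly elliptic. The noise coefficients have summable $W^{1,\infty}$ norms and may vanish. For every deterministic nonzero initial value, of any sign, we prove that the sample Lyapunov exponent and the $p$th moment Lyapunov exponents, $p>0$, exist as finite non-random limits. They are the top exponents on the smallest invariant subspace containing the initial value. In particular, super-exponential decay has probability zero, although no non-degeneracy is assumed. When there is no drift, the moments are determined up to constant factors.
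\end{abstract}

\section{Introduction}

Bao, Mao and Yuan \cite{bmy} computed the sample and $p$th moment Lyapunov exponents of
\[
du=[\Delta u+\alpha(r(t))u]\,dt+\beta(r(t))u\,dB(t)
\]
for every deterministic initial value $u^0\ne0$. Here $r$ is a finite Markov chain, and $\alpha(i),\beta(i)$ are constants. Both exponents are finite limits, and they depend on $u^0$ only through its first nonzero Fourier coefficient. All the operators in this equation commute, so each Fourier coefficient solves a scalar equation. This structure is lost when the coefficients depend on $x$. Other aspects of randomly switched parabolic equations are treated in, e.g., Lawley et al.\ \cite{lmr} and Bonaccorsi et al.\ \cite{bcm}.

In finite dimensions much is known without commutativity. Furstenberg and Kifer \cite{fk} described the growth of a fixed vector by non-random invariant subspaces, and Arnold \cite{ar} linked sample and moment exponents. For switched systems, see Colonius and Mazanti \cite{cm} and Bena\"im and Strickler \cite{bs}. For parabolic equations there is a theory of positive solutions, see Mierczy\'nski and Shen \cite{ms}. For sign-changing solutions one has the ergodic theorem of Ruelle \cite{ru}, but it allows the exponent $-\infty$. This is a real possibility: Krymskii et al.\ \cite{klp} and Rowan \cite{ro} constructed heat equations on tori, with bounded time-dependent drift, that have super-exponentially decaying solutions.

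Such decay has been excluded for some random equations on tori. Hairer and Rosati \cite{hr} treated systems with non-degenerate, spatially homogeneous Wiener noise. Hairer et al.\ \cite{hpry} treated equations driven by a non-degenerate stochastic Navier--Stokes flow. Stacy \cite{st}, extending work of Chemnitz and Chemnitz, treated white-in-time transport by finitely many Fourier modes in two dimensions. These works give uniform or quantitative bounds, which we do not seek. They rely on the way a Gaussian forcing couples Fourier modes. A hybrid equation need not contain any such forcing, since its only randomness may be the switching among finitely many arbitrary operators.

In this paper we extend the theorems of \cite{bmy} to $x$-dependent coefficients in any dimension. The whole elliptic operator may switch. We assume bounded measurable coefficients, symmetric uniformly elliptic principal parts, and noise coefficients with summable $W^{1,\infty}$ norms. Theorem \ref{sample} shows that every deterministic $u^0\neq0$ has a finite non-random sample exponent, and that every term of the Lyapunov spectrum is finite. Theorem \ref{moment} identifies the $p$th moment exponent for all $p>0$. For equations without drift, Theorem \ref{sym} gives the analogue of the Fourier description in \cite{bmy}, with two-sided moment bounds.

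The main step is the lower bound, and it uses only the randomness of the holding times. We show that a linear combination of derivatives of the solution operator with respect to these times expands a cone. We then lower the order of the derivatives scale by scale, until it is negligible compared with the elapsed time. The argument borrows the volume estimate of Constantin, Foias and Temam \cite{te}, the Wronskian factorization of Frobenius and P\'olya \cite{po}, and the Remez inequality of \cite{bg}. The induction on scales is in the spirit of Goldstein and Schlag \cite{gs}. Our use of invariant subspaces follows \cite{fk}, and the homogeneous eigenfunctions used for the moments are familiar for random matrices \cite{gl}.

The paper is organized as follows. Section 2 contains the assumptions and three known results. Section 3 gives a pathwise formula for the solution, and Section 4 proves the lower bound. Sections 5 and 6 treat the sample and the moment exponents, with examples.

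\section{Preliminaries}

Let $\mathcal O\subset\R^d$ be a bounded domain, and let $H$ be the complex space $L^2(\mathcal O)$ with norm $\|\cdot\|$. Let $r(t)$ be a right-continuous irreducible Markov chain on $\mathbb S=\{1,\dots,N\}$ with generator $\Gamma=(\gamma_{ij})$. Let $B=(B_l)_{l\ge1}$ be a sequence of independent Brownian motions, independent of $r$. We write $\PP_i,\E_i$ when $r(0)=i$. Consider the It\^o equation
\begin{equation}\label{eq}
\begin{cases}
du(t)=A_{r(t)}u(t)\,dt+\sum_{l\ge1}\beta_{r(t)l}\,u(t)\,dB_l(t),&t>0,\\
u(t)|_{\partial\mathcal O}=0,\qquad u(0)=u^0\in H,
\end{cases}
\end{equation}
where $A_if=\nabla\cdot(a_i\nabla f)+b_i\cdot\nabla f+\alpha_if$. The following hypothesis is in force throughout.

\medskip\noindent
{\bf (H)} The coefficients are real, bounded and measurable functions of $x$. The matrices $a_i$ are symmetric and uniformly positive definite, and $\sum_l\|\beta_{il}\|_{W^{1,\infty}}<\infty$ for each $i$.
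\medskip

Applying \cite{kr} between the jumps of $r$ gives a unique variational solution, with paths in $C([0,\infty);H)\cap L^2_{\rm loc}([0,\infty);H^1_0)$. Its sample and $p$th moment Lyapunov exponents are
\[
\lambda(u^0)=\limsup_{t\to\infty}\frac1t\log\|u(t)\|,\qquad
\gamma_p(u^0)=\limsup_{t\to\infty}\frac1t\log\E\|u(t)\|^p .
\]

\begin{definition}
A closed subspace $V\subset H$ is \emph{invariant} if it is preserved by all $e^{tA_i}$ and by multiplication by all $\beta_{il}$. A nonzero invariant subspace is \emph{minimal} if it contains no smaller nonzero one. The smallest invariant subspace containing $u^0$ is denoted by $V(u^0)$.
\end{definition}

The singular values of a compact operator $K$ are $s_1(K)\ge s_2(K)\ge\cdots$, so that $\|\wedge^kK\|=s_1(K)\cdots s_k(K)$. For a multi-index $\kappa$ we put $f^{[\kappa]}=\partial^\kappa f/\kappa!$. The positive constants $c,C$ may change from line to line. We shall use three known results.

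\begin{lemma}[Kingman's theorem and {\cite[Corollary 2.2]{ru}}]\label{met}
Let $X_1,X_2,\dots$ be i.i.d.\ compact operators on a separable Hilbert space, with $\E\log^+\|X_1\|<\infty$. There are constants $\chi_1\ge\chi_2\ge\cdots$ in $[-\infty,\infty)$ such that $n^{-1}\log s_k(X_n\cdots X_1)\to\chi_k$ a.s., and
\[
\chi_1=\inf_n n^{-1}\E\log\|X_n\cdots X_1\|.
\]
Almost surely, for every vector $f$, $n^{-1}\log\|X_n\cdots X_1f\|$ converges to some $\chi_k$ or to $-\infty$. If $\chi_1>-\infty$, the vectors with limit less than $\chi_1$ form a proper closed subspace, which depends measurably on $(X_n)$.
\end{lemma}

\begin{lemma}[{\cite[Corollary XI.9.31]{ds}}]\label{complete}
Let $A$ be a closed densely defined operator on a Hilbert space, with resolvent in the Schatten class of order $s<\infty$. Suppose that the resolvent exists and is bounded near infinity on finitely many rays which cut the plane into angles less than $\pi/s$. Then the generalized eigenvectors of $A$ span a dense subspace.
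\end{lemma}

\begin{lemma}[\cite{bg}]\label{remez}
Let $G$ be a polynomial of degree at most $k$ on $\R^m$, and let $E\subset[-1,1]^m$ have at least half the measure of the cube. Then $\sup_{[-1,1]^m}|G|\le(8m)^k\sup_E|G|$.
\end{lemma}

\section{Pathwise Solutions of Hybrid Stochastic Heat Equations}

Choose a summable sequence $\epsilon_l>0$ with $\epsilon_l\ge\max_i\|\beta_{il}\|_{W^{1,\infty}}$. We consider sequences $w=(w_l)$ of real Borel functions on $[0,1]$ with $w(0)=0$ and
\[
|w|:=\sum_l\epsilon_l\sup|w_l|<\infty .
\]
Those with continuous components form a separable Banach space $\mathcal W$. The law $\nu$ of $B|_{[0,1]}$ has full support in $\mathcal W$. By Fernique's theorem, $\int e^{c|w|^2}d\nu<\infty$ for some $c>0$.

Put $\tilde A_i=A_i-\frac12\sum_l\beta_{il}^2$. For complex $\tau$ with $\re\tau>0$, let $g(s)=\sqrt\tau\sum_l\beta_{il}w_l(s)$ and define
\begin{equation}\label{S}
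S_i(\tau,w)f=e^{g(1)}v(1),\qquad\text{where}\quad v'=\tau e^{-g}\tilde A_ie^{g}v\ \text{ on }[0,1],\quad v(0)=f .
\end{equation}

\begin{lemma}\label{Slem}
The operators $S_i(\tau,w)$ have the following properties.
\begin{enumerate}
\item[(1)] They are compact, holomorphic in $\tau$, and jointly continuous in $(\tau,w)$ in operator norm. For all $k\ge1$,
\begin{equation}\label{vol}
\frac1k\log\|\wedge^kS_i(\tau,w)\|\le C\Big(\sqrt{|\tau|}\,|w|+(1+|\tau||w|^2)\frac{|\tau|^2}{\re\tau}\Big)-c\,k^{2/d}\re\tau .
\end{equation}
\item[(2)] If $\tau>0$ and $\delta:=\sqrt\tau(1+|w|)\le1$, then $\|S_i(\tau,w)\|\le1+C\delta$ and
\[
|\langle S_i(\tau,w)f-f,\phi\rangle|\le C\delta\|f\|\|\phi\|_{H^1},\qquad\phi\in H^1_0 .
\]
\item[(3)] A closed subspace is invariant if and only if it is preserved by all $S_i(t,w)$ with $t>0$ and $w\in\mathcal W$. It is then also preserved for complex $\tau$.
\end{enumerate}
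\end{lemma}

\begin{proof}
(1) Put $\rho=1+\sqrt{|\tau|}|w|$. The form $\mathfrak a_s(v,\phi)$ of $-e^{-g(s)}\tilde A_ie^{g(s)}$ differs from $\int a_i\nabla v\cdot\nabla\bar\phi$ by at most
\[
C\rho(\|\nabla v\|\|\phi\|+\|v\|\|\nabla\phi\|)+C\rho^2\|v\|\|\phi\| .
\]
Since $a_i$ is real and symmetric, Young's inequality gives
\begin{equation}\label{coer}
\re[\tau\mathfrak a_s(v,v)]\ge c\re\tau\,\|\nabla v\|^2-C\rho^2\frac{|\tau|^2}{\re\tau}\|v\|^2 .
\end{equation}
By Lions' theorem \cite[Chapter 3]{lm}, the map $v\mapsto(v'-\tau e^{-g}\tilde A_ie^gv,v(0))$ is an isomorphism from $L^2(0,1;H^1_0)\cap H^1(0,1;H^{-1})$ onto $L^2(0,1;H^{-1})\times H$. It is a continuous polynomial in $(\sqrt\tau,w)$. Inverting it gives holomorphy and continuity.

Consider the volume spanned by $k$ solutions. As long as it is nonzero, its logarithmic derivative is $-\sum_{j\le k}\re[\tau\mathfrak a_s(\phi_j,\phi_j)]$, where $(\phi_j)$ is an orthonormal basis of their span; cf.\ \cite[Chapter V]{te}. The min--max principle on a cube containing $\mathcal O$ gives $\sum_j\|\nabla\phi_j\|^2\ge ck^{1+2/d}$. So \eqref{vol} follows from \eqref{coer}. Letting $k\to\infty$ in \eqref{vol} gives compactness.

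(2) The first bound is a case of \eqref{vol}. If $0<\tau\le1$ and $\rho$ is bounded, \eqref{coer} gives $\tau\int_0^1\|v\|_{H^1}^2ds\le C\|f\|^2$. The equation then gives
\begin{equation}\label{weak}
|\langle v(1)-f,\phi\rangle|\le C\sqrt\tau\|f\|\|\phi\|_{H^1}.
\end{equation}
It remains to note that $\|e^{g(1)}-1\|_\infty\le C\delta$.

(3) On a closed subspace preserved by the $\beta_{il}$, the Dyson series shows that invariance under $e^{tA_i}$ and under $e^{t\tilde A_i}$ are equivalent. If $w$ is a step function, $S_i(t,w)$ is a finite product of operators $e^{s\tilde A_i}$ and $e^{\pm g(s)}$. Approximation proves the ``only if'' part.

Conversely, $S_i(t,0)=e^{t\tilde A_i}$. Take $w_l(s)=zs/\sqrt t$ with $z$ real, and let the other components vanish. By \eqref{weak}, $S_i(t,w)\to e^{z\beta_{il}}$ weakly as $t\downarrow0$. Differentiating in $z$ gives invariance under $\beta_{il}$. The last assertion follows by analytic continuation.
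\end{proof}

\medskip
Fix $q>\max_i|\gamma_{ii}|$. We realize $r$ by setting $r(t)=i_j$ on $[\theta_{j-1},\theta_j)$, where $\theta_0=0$. The holding times $t_j=\theta_j-\theta_{j-1}$ are i.i.d.\ exponential with rate $q$, and $(i_j)$ is an independent Markov chain with transition matrix $I+\Gamma/q$. The rescaled paths
\[
w^j(s)=t_j^{-1/2}\big(B(\theta_{j-1}+st_j)-B(\theta_{j-1})\big),\qquad 0\le s\le1,
\]
are i.i.d.\ with law $\nu$. They are independent of all the modes and holding times.

The points $\theta_j$ cut any interval $[s,t]$ into pieces. To each piece attach the operator \eqref{S} given by its mode, its length and its rescaled Brownian path. Let $U(t,s)$ be the product of these operators, with later factors on the left, and put $U(t)=U(t,0)$. By \eqref{S}, $U(t,s)U(s,s')=U(t,s')$.

\begin{theorem}\label{rep}
The solution of Eq.\ \eqref{eq} is $u(t)=U(t)u^0$. In particular,
\[
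u(\theta_J)=S_{i_J}(t_J,w^J)\cdots S_{i_1}(t_1,w^1)u^0 .
\]
The operator $U(t)$ is compact for $t>0$, and $\E_i\|U(t)\|^p\le C_pe^{C_pt}$ for every $p>0$.
\end{theorem}

\begin{proof}
On each piece, \eqref{S} is the Doss--Sussmann transformation with time rescaled to $[0,1]$. It\^o's product formula shows that $U(t)u^0$ solves Eq.\ \eqref{eq}.

For $t\le1$, \eqref{vol} bounds the norm of each factor of $U(t)$ by $\exp\{C(1+t|w|^2)\}$, where $w$ is its rescaled path. For small $t$ this has a bounded $p$th moment. Given the $\theta_j$, the paths are independent, and their number is one plus a Poisson variable. Hence $\E_i\|U(t)\|^p$ is bounded for small $t$. The Markov property gives the estimate for all $t$.
\end{proof}

\section{Exclusion of Super-exponential Decay}

We begin with two lemmas on analytic functions. They show that, at a typical point, the derivatives of a function with values in a $D$-dimensional space are controlled by those of order less than $D$.

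\begin{lemma}\label{wr}
Let $D,L\ge1$. Let $\mathcal P$ be a space of complex polynomials in one variable, of dimension at most $D$ and degree at most $L$. There is a set $\mathcal Z$ of at most $D^2L$ points with the following property. If $0<\varrho\le1$ and $\dist(z_0,\mathcal Z)\ge2\varrho$, then
\[
|f^{[k]}(z_0)|\le(CDL/\varrho)^{k+D}\max_{j<D}|f^{[j]}(z_0)|,\qquad f\in\mathcal P,\ k\ge0,
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
We may assume that $\mathcal P$ has a basis $f_1,\dots,f_D$. Let $W_0=1$, and let $W_j$ be the Wronskian of $f_1,\dots,f_j$. These are nonzero polynomials of degree at most $DL$. Let $\mathcal Z$ be the set of their zeros.

Let $L_j$ be the monic differential operator of order $j$ annihilating $f_1,\dots,f_j$, with $L_0=1$. Since $L_{j-1}f_j=W_j/W_{j-1}$, we have
\[
L_j=(\partial-\omega_j)L_{j-1},\qquad\omega_j=W_j'/W_j-W_{j-1}'/W_{j-1}.
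\]
On the disc $|z-z_0|\le\varrho$ we have $|\omega_j|\le\Lambda:=2DL/\varrho$.

For $f\in\mathcal P$, the functions $v_j=L_jf$ satisfy $v_j'=\omega_{j+1}v_j+v_{j+1}$, $v_0=f$ and $v_D=0$. Gronwall's inequality on $|z-z_0|\le1/\Lambda$ and Cauchy's estimate give
\[
|f^{[k]}(z_0)|\le e^2\Lambda^k\max_{j<D}|v_j(z_0)| .
\]
To compute $v_j(z_0)$ for $j<D$, we may replace $f$ by its Taylor polynomial of degree $D-1$ at $z_0$. This polynomial is bounded by $D\max_{j<D}|f^{[j]}(z_0)|$ on the disc of radius $\varrho$. If the radius is reduced by $\varrho/D$, an application of $\partial-\omega_j$ multiplies the supremum by at most $D/\varrho+\Lambda\le2\Lambda$. The assertion follows.
\end{proof}

\begin{lemma}\label{red}
Let $n$ be a sufficiently large integer, $m\le n^2$ and $1\le D\le n$. Let $y$ be a random vector in $\R^m$ such that
\begin{equation}\label{shift}
|\PP(y+z\in E)-\PP(y\in E)|\le C_0\sum_j|z_j|\qquad\text{for all $z\in\R^m$ and Borel sets $E$.}
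\end{equation}
Let $Y$ be a deterministic holomorphic map from $\{z\in\mathbb C^m:|\im z|_\infty<2\}$ to a normed space of dimension at most $D$. Put
\[
\pi_0=\PP\Big(\sup_{|z|_\infty\le1}\|Y(y+z)\|>e^{n^2}\Big).
\]
Then, with probability at least $1-2\pi_0-2(C_0+4)/n$, for each $|\kappa|\le n^2$ there are scalars $c_{\kappa'}$ such that
\begin{equation}\label{redineq}
\Big\|Y^{[\kappa]}(y)-\sum_{|\kappa'|<D}c_{\kappa'}Y^{[\kappa']}(y)\Big\|\le e^{-n^2},\qquad\sum|c_{\kappa'}|\le n^{C_1(|\kappa|+D)} .
\end{equation}
The constant $C_1$ and the threshold for $n$ are absolute.
\end{lemma}

\begin{proof}
We may assume $m\ge1$. Call $(y,\zeta)\in\R^m\times[-1,1]^m$ \emph{regular} if, for every linear functional $\varphi$ of norm at most one, $f(z)=\varphi(Y(y+z\zeta))$ satisfies
\begin{equation}\label{reg}
|f^{[k]}(0)|\le n^{16(k+D)}\max_{j<D}|f^{[j]}(0)|+e^{-n^3},\qquad k\le n^2 .
\end{equation}

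Fix $\zeta$, and fix a point $y$ at which the supremum in $\pi_0$ is at most $e^{n^2}$. Let $\tilde Y$ be the Taylor polynomial of degree $n^4$ of $z\mapsto Y(y+z\zeta)$. The remainder is at most $e^{n^2}2^{-n^4}$ for $|z|\le1/2$. So its Taylor coefficients of order at most $n^2$, at any $z_0\in[0,n^{-3}]$, are at most $e^{-n^4/2}$.

Apply Lemma \ref{wr} to the space of all $\varphi\circ\tilde Y$, with $L=n^4$ and $\varrho=n^{-10}$. It shows that $(y+z_0\zeta,\zeta)$ is regular for all $z_0\in[0,n^{-3}]$ outside a set of length $4\varrho D^2L\le4n^{-4}$.

Now let $y$ be random. Average over $z_0\in[0,n^{-3}]$ and use \eqref{shift}, noting that $mn^{-3}\le1/n$. For each $\zeta$ we obtain
\[
\PP\big((y,\zeta)\text{ is not regular}\big)\le\pi_0+(C_0+4)/n .
\]
By Fubini's theorem and Chebyshev's inequality, with the stated probability the regular directions $\zeta$ fill at least half of the cube.

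Fix such a $y$ and a functional $\varphi$ of norm at most one, and put $M=\max_{|\kappa'|<D}|\varphi(Y^{[\kappa']}(y))|$. Then $|f^{[j]}(0)|\le m^DM$ for $j<D$, while
\[
f^{[k]}(0)=\sum_{|\kappa|=k}\varphi(Y^{[\kappa]}(y))\zeta^\kappa
\]
is a polynomial of degree $k$ in $\zeta$. Lemma \ref{remez} and \eqref{reg} bound it on the whole cube. By Markov's inequality for derivatives of polynomials, its coefficients are at most $k^{2k}$ times its supremum. Hence, for $|\kappa|=k\le n^2$,
\[
|\varphi(Y^{[\kappa]}(y))|\le(8mk^2)^k\big(n^{16(k+D)}m^DM+e^{-n^3}\big)\le n^{C_1(k+D)}M+e^{-n^2}.
\]
This holds for every such $\varphi$, so the Hahn--Banach theorem gives \eqref{redineq}.
\end{proof}

\medskip
For the rest of the section, fix an invariant subspace $V$ and an integer $1\le k\le\dim V$. Constants may depend on both. Put
\[
\mathcal H=\wedge^kV,\qquad\bS_i(\tau,w)=\wedge^k\big(S_i(\tau,w)|_V\big),\qquad\bT=\bS_1(1,0).
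\]
If $t>0$ and $|\tau-t|<t$, then $|\tau|^2<2t\re\tau$. So \eqref{vol} gives
\begin{equation}\label{h}
\log\|\bS_i(\tau,w)\|\le h(t,w):=C(1+t^2)(1+|w|^2),\qquad|\tau-t|<t .
\end{equation}

The operator $\bT$ has a nonzero eigenvalue. To see this, let $A_V$ be the generator of $e^{t\tilde A_1}|_V$. Its numerical range lies in a region $\{\re z\le C-c(\im z)^2\}$. Its resolvent therefore exists and is bounded near infinity on every ray other than the negative real axis. The resolvent maps $V$ boundedly into $H_0^1$, so it belongs to a Schatten class. By Lemma \ref{complete}, $A_V$ has at least $k$ eigenvalues counted with algebraic multiplicity. The exponential of the sum of $k$ of them is an eigenvalue of $\bT$.

Let $P$ be the Riesz projection of $\bT$ for its eigenvalues of largest modulus. Put $P'=I-P$ and $c_P=\|P\|+\|P'\|$. The projection $P$ is a bounded operator times $\bT$, and the adjoint of $e^{\tilde A_1}$ maps $H$ boundedly into $H^1_0$. Hence Lemma \ref{Slem}(2) gives
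\begin{equation}\label{near}
\|\bS_i(\tau,w)\|\le1+C\delta,\qquad\|P(\bS_i(\tau,w)-I)\|\le C\delta,
\end{equation}
whenever $\tau>0$ and $\delta=\sqrt\tau(1+|w|)\le1$.

For $0<s\le1$, let $\mathcal K_s$ be the set of bounded operators $K$ on $\mathcal H$ such that
\[
\|P'f\|\le\|Pf\|\quad\Longrightarrow\quad\|PKf\|\ge\|Pf\|\ \text{ and }\ \|P'Kf\|\le s\|PKf\| .
\]
These sets increase with $s$ and are closed under products. Their elements have norm at least $1/c_P$. Moreover, for $0<\delta\le1-s$,
\begin{equation}\label{pert}
K\in\mathcal K_s,\quad\|K'-K\|\le\frac{\delta}{8c_P}\quad\Longrightarrow\quad2K'\in\mathcal K_{s+\delta}.
\end{equation}
Indeed, $\|P'f\|\le\|Pf\|$ implies $\|f\|\le2\|PKf\|$. So both components of $(K'-K)f$ have norm at most $\frac\delta4\|PKf\|$, and $(s+\delta/4)/(1-\delta/4)\le s+\delta$.

Let $\sigma_n=\inf\{\|\bT^nf\|:f=Pf,\ \|f\|=1\}$. The spectral radius formula gives $\|\bT^nP'\|/\sigma_n\to0$. By continuity, we can fix an integer $t_*\ge2$, a bounded open interval $I_*\subset(1,\infty)$ containing $t_*$, and $\delta_*>0$, such that
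\begin{equation}\label{frozen}
\|\bS_1(t,w)-\bT^{t_*}P\|\le\frac{\sigma_{t_*}}{100c_P}\qquad\text{for }t\in I_*,\ |w|<\delta_* .
\end{equation}

Call $j$ a \emph{renewal index} if $i_j=1$, $t_j\in I_*$ and $|w^j|<\delta_*$. Let $J_0<J_1<\cdots$ be the renewal indices. The \emph{cycles}
\[
(i_j,t_j,w^j)_{J_{n-1}<j\le J_n},\qquad n\ge1,
\]
are i.i.d., and their law does not depend on $r(0)$. The number of intervals in a cycle has a geometric tail. Let $X_n$ be the ordered product of the $\bS_{i_j}(t_j,w^j)$ over the $n$th cycle.

The \emph{free variables} of a cycle are $y_j=2\log t_j$, for all its intervals except the last. Its \emph{mark} consists of the remaining data: the number of intervals, the modes, the paths and the last holding time. Given the mark, the free variables are independent. Each corresponding $t_j$ is exponential, possibly conditioned to avoid $I_*$. The two possible densities of $y_j$ have bounded variation. So, given the marks, the free variables of any collection of cycles satisfy \eqref{shift} with a fixed $C_0$.

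A \emph{word} is a string of consecutive cycles. With the marks fixed, its operator is a holomorphic function $X(y)$ of its free variables, for $|\im y|_\infty<2$. We say that $K$ is a \emph{combination of type $(O,Q)$} for the word if
\[
K=\sum_{|\kappa|\le O}c_\kappa X^{[\kappa]}(y),\qquad\sum|c_\kappa|\le e^Q,
\]
at the actual value of $y$. The coefficients may be random. Adjacent words have disjoint variables. Hence the product of their combinations is a combination for the joined word, and the types add.

\begin{lemma}\label{base}
Put $\vartheta=2/(kd)$. To each cycle one can attach, measurably, an operator $K\in\mathcal K_{1/2}$ and a number $\xi\ge1$ such that:
\begin{enumerate}
\item[(1)] $K$ is a combination of type $(\xi,\xi)$, and $s_j(K)\le Ce^{-cj^\vartheta}$ for all $j\geq1$, with non-random $c,C$;
\item[(2)] $\xi\ge\sum_j(1+h(t_j,w^j))$, the sum being over the cycle, and $\E\xi^2<\infty$.
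\end{enumerate}
\end{lemma}

\begin{proof}
Number the intervals of the cycle $1,\dots,m+1$. Let $\delta=\delta_0/(m+1)$, where $\delta_0\in(0,1)$ is a small constant. For $j\le m$ put
\[
\tau_j=\min\Big\{t_j,\frac{\delta^2}{(1+|w^j|)^2}\Big\},\qquad
o_j=\Big\lceil\frac{t_j}{\tau_j}\Big(h(t_j,w^j)+\log\frac{t_j}{\delta\tau_j}\Big)\Big\rceil .
\]
Take the Taylor polynomial of degree $o_j$ of $z\mapsto\bS_{i_j}(t_j(1+z),w^j)$ at $0$, and let $Z_j$ be its value at $z=\tau_j/t_j-1$. By \eqref{h},
\[
\|Z_j-\bS_{i_j}(\tau_j,w^j)\|\le e^{h(t_j,w^j)}\frac{t_j}{\tau_j}e^{-o_j\tau_j/t_j}\le\delta .
\]
The increment of $y_j$ corresponding to $z$ is $2\log(1+z)$, which has modulus at most one for $|z|\le1/3$. Thus $Z_j$ is a linear combination of Taylor coefficients in $y_j$ of order at most $o_j$. The moduli of its coefficients sum to at most $(o_j+1)^23^{o_j}\le e^{3o_j}$.

Put $Z=Z_m\cdots Z_1$, with $Z=I$ if $m=0$. Then $Z-I=\sum_j(Z_j-I)Z_{j-1}\cdots Z_1$. For small $\delta_0$, \eqref{near} gives $\|Z\|\le3$ and $\|PZ-P\|\le1/4$. Define
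\[
K=3\sigma_{t_*}^{-1}\,\bS_1(t_{m+1},w^{m+1})Z .
\]
If $\|P'f\|\le\|Pf\|=1$, then $\|PZf\|\ge1/2$ and $\|Zf\|\le6$. By \eqref{frozen}, $\|PKf\|\ge3(0.5-0.06)$ and $\|P'Kf\|\le3\cdot0.06$. So $K\in\mathcal K_{1/2}$.

By \eqref{vol}, $s_j(S_1(t,w))\le Ce^{-cj^{2/d}}$ for $t\in I_*$ and $|w|<\delta_*$. The singular values of a $k$th exterior power are products of $k$ singular values, and at most $j^k$ of these products involve only the first $j$. This gives the bound on $s_j(K)$.

Finally, take $\xi=C+3\sum_{j\le m}o_j+\sum_{j\le m+1}(1+h(t_j,w^j))$. It is bounded by a polynomial in $m$, $\sum t_j$ and $\sum|w^j|$, and these variables have moments of all orders.
\end{proof}

\begin{theorem}\label{lower}
There is $C_*<\infty$ such that $\E\log\|X_n\cdots X_1\|\ge-C_*n$ for all $n\geq 1$.
\end{theorem}

\begin{proof}
For a word, let $\Xi$ be the sum of $\xi$ over its cycles. The word has at most $\Xi$ free variables. Since $|e^{z/2}-1|<1$ for $|z|\le1$, \eqref{h} gives
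\begin{equation}\label{cauchy}
\sup_{|z|_\infty\le1}\|X(y+z)\|\le e^\Xi,\qquad\|X^{[\kappa]}(y)\|\le e^\Xi\quad\text{for all }\kappa .
\end{equation}
Put $\varepsilon=\min\{\vartheta,1\}/12$. Take $n_0$ large and define
\[
\ell_j=\lceil n_j^{1-\varepsilon}\rceil,\qquad n_{j+1}=2n_j+2\ell_j .
\]
For words of $n_j$ cycles we shall construct measurable functions $O_j\le\Xi$ and $Q_j$ such that
\begin{equation}\label{ind}
\text{some combination of type $(O_j,Q_j)$ belongs to }\mathcal K_{1-2^{-j-1}} .
\end{equation}
For $j=0$, multiply the operators of Lemma \ref{base} and take $O_0=Q_0=\Xi$.

\emph{Step 1: reduction of the order.} Write $n=n_j$ and $\ell=\ell_j$. Divide a word of $n_{j+1}$ cycles into an initial word of $\ell$ cycles, a middle word of $2n$ cycles, and a final word of $\ell$ cycles. In Steps 1 and 2, $\Xi$ refers to the whole word and $X(y)$ to the middle word.

Let $K_-$ and $K_+$ be the products of the operators of Lemma \ref{base} over the initial and final words. Submultiplicativity of $\|\wedge^a\cdot\|$ gives
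\[
s_a(K_\pm)\le\|\wedge^aK_\pm\|^{1/a}\le C^\ell e^{-c\ell a^\vartheta},\qquad a\ge1 .
\]
Take $a=\lceil n^{1/4}\rceil$ and $D=a^2$. Then $\ell a^\vartheta\ge n^{1+2\varepsilon}$. So there are operators $\hat K_\pm$ of rank at most $a$ with
\[
\|\hat K_\pm\|\le\|K_\pm\|\le C^\ell,\qquad\|K_\pm-\hat K_\pm\|\le C^\ell e^{-cn^{1+2\varepsilon}} .
\]

Condition on the two outer words and on the marks of the middle word. Then $Y(y)=\hat K_+X(y)\hat K_-$ is a deterministic holomorphic function with values in a space of dimension at most $D$. If the middle word has more than $n^2$ free variables, then $\Xi>n^{1+\varepsilon}$. Otherwise Lemma \ref{red} applies, and by \eqref{cauchy} its $\pi_0$ is at most the conditional probability that $\Xi>n^{1+\varepsilon}$. Note that $\PP(\Xi>n^{1+\varepsilon})\le Cn^{-\varepsilon}$.

If $\Xi\le n^{1+\varepsilon}$ and $|\kappa|\le n^{1+\varepsilon}$, then replacing $\hat K_\pm$ by $K_\pm$ in \eqref{redineq} adds an error of at most
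\[
\exp\{Cn^{1+\varepsilon}\log n-cn^{1+2\varepsilon}\}.
\]
Let $\mathcal G$ be the event that $\Xi\le n^{1+\varepsilon}$ and that, for each $|\kappa|\le n^{1+\varepsilon}$, there are scalars $c_{\kappa'}$ with
\begin{equation}\label{G}
\Big\|K_+\Big(X^{[\kappa]}(y)-\sum_{|\kappa'|<D}c_{\kappa'}X^{[\kappa']}(y)\Big)K_-\Big\|\le e^{-2n^{1+\varepsilon}},\qquad\sum|c_{\kappa'}|\le n^{C_1(|\kappa|+D)} .
\end{equation}
For $n_0$ large we have shown that $\PP(\mathcal G^c)\le Cn^{-\varepsilon}$.

\emph{Step 2: the induction.} Apply \eqref{ind} to the two halves of the middle word. Let $K_0$ be the product of the two combinations, and let $(O,Q)$ be the sum of their types. Then $K=K_+K_0K_-$ belongs to $\mathcal K_{1-2^{-j-1}}$.

Let $\Xi'$ be the sum of $\xi$ over the two outer words, and put $\mathcal G'=\mathcal G\cap\{Q\le n^{1+\varepsilon}\}$. Define
\begin{equation}\label{rec}
O_{j+1}=\begin{cases}\Xi'+D&\text{on }\mathcal G',\\ \Xi&\text{otherwise},\end{cases}
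\qquad Q_{j+1}=Q+\Xi'+C_1(O+D)\log n+\log2 .
\end{equation}
Since $D\le2n$ and $\xi\ge1$, we have $O_{j+1}\le\Xi$.

Outside $\mathcal G'$, the operator $K$ itself satisfies \eqref{ind} at level $j+1$. On $\mathcal G'$ we have $O\le\Xi\le n^{1+\varepsilon}$, so we may apply \eqref{G} to every term of $K_0$. This yields an operator $K'$ with $\|K'-K\|\le e^{-n^{1+\varepsilon}}$ such that $2K'$ has type $(O_{j+1},Q_{j+1})$. Since $n\ge2^jn_0$, \eqref{pert} applies with $\delta=2^{-j-2}$. This proves \eqref{ind} at level $j+1$.

\emph{Step 3: expectations.} Using only $O\le\Xi$ in \eqref{rec}, we get
\[
\frac{\E Q_{j+1}}{n_{j+1}}\le\frac{\E Q_j}{n_j}+C\log n_j .
\]
Hence $\E Q_j\le Cn_j\log^2n_j$, and $\mathcal G'$ fails with probability at most $Cn_j^{-\varepsilon/2}$. Since $\E\Xi^2\le Cn_j^2$, the Cauchy--Schwarz inequality gives
\[
\E O_{j+1}\le2\ell_j\E\xi+D+Cn_j^{1-\varepsilon/4}\le Cn_j^{1-\varepsilon/4}.
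\]
Returning to \eqref{rec} with this bound, we find
\[
\frac{\E Q_{j+1}}{n_{j+1}}\le\frac{\E Q_j}{n_j}+Cn_j^{-\varepsilon/4}\log n_j .
\]
The last terms are summable. Therefore
\begin{equation}\label{types}
\E O_j/n_j\to0,\qquad C_*:=\sup_j\E Q_j/n_j<\infty .
\end{equation}

\emph{Step 4: removal of the derivatives.} Let $X(y)$ now be the operator of the first $n$ cycles. For $0<\delta\le1$ put $R_n(\delta)=\sup_{|z|_\infty\le\delta}\|X(y+z)\|$. By \eqref{ind} and Cauchy's estimate,
\[
c_P^{-1}\le e^{Q_j}\delta^{-O_j}R_{n_j}(\delta).
\]
The sequence $\E\log R_n(\delta)$ is subadditive. So Fekete's lemma and \eqref{types} give, for every $n$,
\[
\frac1n\E\log R_n(\delta)\ge\lim_{j\to\infty}\frac1{n_j}\E\log R_{n_j}(\delta)\ge-C_* .
\]
The constant $C_*$ does not depend on $\delta$. As $\delta\downarrow0$, $\log R_n(\delta)$ decreases to $\log\|X_n\cdots X_1\|$. By \eqref{cauchy} it has an integrable upper bound, so monotone convergence completes the proof.
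\end{proof}

\section{Sample Lyapunov Exponents}

We now pass from the operator norm to an individual solution.

\begin{theorem}\label{sample}
Assume (H). The following statements hold for every initial mode, and the limits do not depend on that mode.
\begin{enumerate}
\item[(1)] For every invariant subspace $V$ and every integer $1\le k\le\dim V$,
\[
\lim_{t\to\infty}\frac1t\log\big\|\wedge^k\big(U(t)|_V\big)\big\|
\]
exists a.s.\ and is a finite constant. Denote it by $\lambda_V$ when $k=1$, and by $\mu_1+\dots+\mu_k$ when $V=H$. Then $\mu_1\ge\mu_2\ge\cdots$ and $-\infty<\mu_k\le C-ck^{2/d}$.
\item[(2)] For every deterministic $u^0\ne0$, the solution of Eq.\ \eqref{eq} satisfies
\[
\lim_{t\to\infty}\frac1t\log\|u(t)\|=\lambda_{V(u^0)}\in\{\mu_1,\mu_2,\dots\}\qquad\text{a.s.}
\]
The value $\mu_1$ is attained for some $u^0$. In particular, Eq.\ \eqref{eq} is almost surely exponentially stable if and only if $\mu_1<0$.
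\end{enumerate}
\end{theorem}

\begin{proof}
Fix $V$ and $k$, use the notation of Section 4, and put $\bU(t,s)=\wedge^k(U(t,s)|_V)$. By Theorem \ref{lower}, the exponent $\chi_1$ of $(X_n)$ is finite. Let $\lambda$ be $\chi_1$ divided by the mean duration of a cycle.

If $s\le t$ both lie in the $n$th cycle, then $\log\|\bU(t,s)\|\le C\xi_n$ by \eqref{vol}, and $\xi_n=o(n)$ a.s. So growth rates along the renewal times are also growth rates in continuous time. Define
\[
F_J=\Big\{f\in\mathcal H:\limsup_{t\to\infty}\frac1t\log\|\bU(\theta_J+t,\theta_J)f\|<\lambda\Big\},\qquad J\ge0 .
\]
By Lemma \ref{met}, $(F_{J_n})_{n\ge0}$ is a stationary ergodic sequence of proper closed subspaces. Each $F_J$ is the preimage of a later $F_{J_n}$, and so is a closed subspace. Also, $t^{-1}\log\|\bU(t,0)f\|\to\lambda$ for $f\notin F_0$.

For deterministic $f\in\mathcal H$, let $\mathcal H(f)$ be the closed span of $f$ and its images under finite products of the $\bS_i(t,w)$, with $t>0$ and $w\in\mathcal W$. We claim that
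\begin{equation}\label{01}
\PP(f\in F_0)>0\quad\Longrightarrow\quad\mathcal H(f)\subset F_{J_0}\ \text{ a.s.}
\end{equation}

Fix an integer $J$. The vector $(t_1,\dots,t_J)$ has a density and is independent of all the other data. Those data determine $F_J$ and the real-analytic map
\[
(0,\infty)^J\ni(\tau_1,\dots,\tau_J)\longmapsto\bS_{i_J}(\tau_J,w^J)\cdots\bS_{i_1}(\tau_1,w^1)f\pmod{F_J}.
\]
This map vanishes either identically or only on a null set. Hence, almost surely on $\{f\in F_0\}$, it vanishes identically for every $J$.

By Lemma \ref{Slem}(2), $\bS_i(\tau,w)\to I$ weakly as $\tau\downarrow0$. Since $F_J$ is weakly closed, we may delete any of the factors, one at a time, and the vector stays in $F_J$. Almost surely, the pairs $(i_j,w^j)$ visit every nonempty open subset of $\mathbb S\times\mathcal W$ infinitely often. By continuity in $w$, it follows that
\[
\dist(f',F_J)\to0\quad\text{as }J\to\infty,\qquad\text{for all }f'\in\mathcal H(f),
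\]
almost surely on $\{f\in F_0\}$. A stationary ergodic sequence which tends to zero with positive probability is zero a.s. Applying this to $\dist(f',F_{J_n})$, for countably many $f'$, proves \eqref{01}.

Since $F_{J_0}$ is proper and $\mathcal H$ is separable, some $f$ has $\PP(f\in F_{J_0})<1$. By \eqref{01}, this $f$ lies outside $F_0$ a.s. On the other hand, $\|\bU(t,0)\|\le\|\bU(t,\theta_{J_0})\|\|\bU(\theta_{J_0},0)\|$. Thus the limit in (1) exists and equals $\lambda$. For $V=H$ and $k=1$, this also shows that $\mu_1$ is attained.

The $\mu_k$ are the growth rates of the singular values of $U(t)$, so they decrease. By \eqref{vol} and the law of large numbers,
\[
k\mu_k\le\mu_1+\dots+\mu_k\le Ck-ck^{1+2/d},
\]
with constants independent of $k$. This proves (1).

For (2), take $V=V(u^0)$, $k=1$ and $f=u^0$. By Lemma \ref{Slem}(3), $\mathcal H(f)=V$. So \eqref{01} forces $\PP(u^0\in F_0)=0$, which gives the limit $\lambda_V$. Finally, let the cycles act on all of $H$. By (1) and the strong Markov property, their exponents per unit time are the $\mu_k$. Lemma \ref{met}, applied to the vector $u(\theta_{J_0})$, shows that the finite number $\lambda_V$ is one of them.
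\end{proof}

\begin{example}
Let $\mathcal O$ be the unit disc and let $R$ be the rotation by $2\pi/3$. Let $\beta_{il}=0$, and let the $A_i$ be any operators satisfying (H) that commute with $f\mapsto f\circ R$. The subspace
\[
\{f\in H:f+f\circ R+f\circ R^2=0\}
\]
is invariant and contains no nonzero nonnegative function. So the theory of positive solutions does not determine the decay rates in it, and there is no Wiener noise to couple the Fourier modes. Theorem \ref{sample} shows that each nonzero initial value in this subspace has a finite non-random exponent, whatever the irreducible generator $\Gamma$.
\end{example}

\section{$p$th Moment Lyapunov Exponents}

Fix $p>0$ and an invariant subspace $V\ne\{0\}$. Put
\[
M_i(t,f)=\E_i\|U(t)f\|^p,\qquad M(t)=\max_i\E_i\big\|U(t)|_V\big\|^p .
\]
By Theorem \ref{rep} and the Markov property, $M$ is locally bounded and submultiplicative. Hence
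\begin{equation}\label{gam}
\gamma_V(p):=\lim_{t\to\infty}\frac1t\log M(t)=\inf_{t>0}\frac1t\log M(t).
\end{equation}
Theorem \ref{sample} gives $\gamma_V(p)\ge p\lambda_V$, so this number is finite.

In \cite{bmy} the moments depend only on the occupation times of $r$, and the Donsker--Varadhan theorem applies. Here the order in which the modes are visited matters. We use an eigenfunction instead.

\begin{lemma}\label{eig}
There are continuous functions $\psi_i:V\to[0,\infty)$, $i\in\mathbb S$, such that $\psi_i(zf)=|z|^p\psi_i(f)$, $\psi_i(f)\le\|f\|^p$ and
\begin{equation}\label{eigeq}
\E_i\psi_{r(t)}(U(t)f)=e^{\gamma_V(p)t}\psi_i(f),\qquad t\ge0,\ f\in V .
\end{equation}
All the $\psi_i$ have the same zero set, which is an invariant subspace different from $V$.
\end{lemma}

\begin{proof}
For $\gamma>\gamma_V(p)$ put
\[
\hat M(\gamma)=\int_0^\infty e^{-\gamma t}M(t)\,dt,\qquad
\psi_i^\gamma(f)=\frac1{\hat M(\gamma)}\int_0^\infty e^{-\gamma t}M_i(t,f)\,dt .
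\]
By \eqref{gam}, $\hat M(\gamma)\ge1/(\gamma-\gamma_V(p))$. The functions $\psi_i^\gamma$ are homogeneous of degree $p$ and bounded by $\|f\|^p$. Their powers of order $1/\max\{p,1\}$ are subadditive. So they are equicontinuous on bounded sets. Along some sequence $\gamma\downarrow\gamma_V(p)$ they converge pointwise to functions $\psi_i$ with the same properties. The Markov property gives
\[
\E_i\psi^\gamma_{r(s)}(U(s)f)=e^{\gamma s}\Big(\psi_i^\gamma(f)-\frac1{\hat M(\gamma)}\int_0^se^{-\gamma t}M_i(t,f)\,dt\Big),
\]
and \eqref{eigeq} follows by dominated convergence.

Suppose that all the $\psi_i$ vanish identically. For a bounded operator $K$ on $V$, put
\[
\Psi_i^\gamma(K)=\frac1{\hat M(\gamma)}\int_0^\infty e^{-\gamma t}\E_i\|U(t)K\|^p\,dt\le\|K\|^p .
\]
Along our sequence this tends to zero for $K$ of finite rank, and hence for compact $K$. Since $U(1)$ is compact, dominated convergence gives
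\[
\frac1{\hat M(\gamma)}\int_0^\infty e^{-\gamma t}M(t+1)\,dt\le\sum_i\E_i\Psi^\gamma_{r(1)}\big(U(1)|_V\big)\to0 .
\]
But the left side tends to $e^{\gamma_V(p)}>0$. So some $\psi_i$ is not identically zero.

The zero set $N_i$ of $\psi_i$ is a closed subspace. If $f\in N_i$, then \eqref{eigeq} gives $U(t)f\in N_{r(t)}$, $\PP_i$-a.s. We use this on two events, together with the continuity of $S_i$ and the full support of $\nu$.

On $\{\theta_1>t\}$ we obtain $S_i(t,w)f\in N_i$ for all $w\in\mathcal W$. If $\gamma_{ij}>0$, then on $\{\theta_1<t<\theta_2,\ i_2=j\}$ we obtain $e^{(t-s)\tilde A_j}e^{s\tilde A_i}f\in N_j$ for $0<s<t$. Letting $t\downarrow0$ gives $f\in N_j$. By irreducibility the $N_i$ coincide, and by Lemma \ref{Slem}(3) they are invariant.
\end{proof}

\begin{theorem}\label{moment}
Assume (H). Let $p>0$, let $u^0\ne0$ be deterministic, and put $V=V(u^0)$. For every initial mode, the solution of Eq.\ \eqref{eq} has the following properties.
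\begin{enumerate}
\item[(1)] The $p$th moment exponent is a finite limit:
\[
\lim_{t\to\infty}\frac1t\log\E\|u(t)\|^p=\gamma_V(p).
\]
Moreover, $\E\|u(t)\|^p\ge ce^{\gamma_V(p)t}$ for all $t\ge0$. In particular, the $p$th moment tends to zero if and only if $\gamma_V(p)<0$.
\item[(2)] If $V$ is minimal, then also $\E\|u(t)\|^p\le Ce^{\gamma_V(p)t}$ for all $t\ge0$.
\item[(3)] $\lim_{p\downarrow0}\gamma_V(p)/p=\lambda_V$. In particular, $u(t)$ tends to zero exponentially with probability one if and only if some moment of positive order does.
\end{enumerate}
The constants $c,C>0$ may depend on $p$ and $u^0$.
\end{theorem}

\begin{proof}
Write $\gamma=\gamma_V(p)$.

(1) The zero set in Lemma \ref{eig} is a proper invariant subspace of $V(u^0)$, so it does not contain $u^0$. By \eqref{eigeq},
\[
0<\psi_i(u^0)e^{\gamma t}\le M_i(t,u^0)\le M(t)\|u^0\|^p .
\]
The assertion follows from \eqref{gam}.

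(2) By minimality, $\psi_i(f)>0$ for $f\ne0$. We claim that, for some $C$,
\begin{equation}\label{ly}
M_i(1,f)\le C\psi_i(f)+\tfrac12e^\gamma\|f\|^p,\qquad f\in V,\ i\in\mathbb S .
\end{equation}
Otherwise there are a mode $i$ and unit vectors $f_n$, converging weakly to some $f\in V$, with $\psi_i(f_n)\to0$ and $M_i(1,f_n)\ge\frac12e^\gamma$. By compactness, $U(1)f_n\to U(1)f$ a.s. Dominated convergence and \eqref{eigeq} give $\psi_i(f)=0$ and $M_i(1,f)\ge\frac12e^\gamma$. The first relation forces $f=0$, which contradicts the second.

By \eqref{ly}, \eqref{eigeq} and the Markov property,
\[
M_i(t+1,u^0)\le Ce^{\gamma t}\|u^0\|^p+\tfrac12e^\gamma M_i(t,u^0).
\]
Hence $e^{-\gamma t}M_i(t,u^0)$ is bounded.

(3) We already know that $\gamma_V(p)\ge p\lambda_V$. For each integer $n\geq1$, \eqref{gam} gives
\[
\limsup_{p\downarrow0}\frac{\gamma_V(p)}p\le\max_i\frac1n\E_i\log\big\|U(n)|_V\big\| .
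\]
The variables $n^{-1}\log^+\|U(n)\|$ are bounded in $L^2$, by submultiplicativity and Theorem \ref{rep}. Fatou's lemma and Theorem \ref{sample} therefore show that the upper limit of the right side, as $n\to\infty$, is at most $\lambda_V$.
\end{proof}

\medskip
Without drift, the dependence on $u^0$ takes the same form as in \cite{bmy}. Minimal subspaces replace the eigenfunctions of the Laplacian.

\begin{theorem}\label{sym}
Assume (H), and let $b_i=0$ for all $i$. Then $H$ is a finite or countable orthogonal sum of minimal invariant subspaces $H_n$. Let $u^0\ne0$ be deterministic, with components $u^0_n\in H_n$. Then, for every $p>0$,
\[
\lambda(u^0)=\max\{\lambda_{H_n}:u_n^0\ne0\}\ \text{ a.s.},\qquad
\gamma_p(u^0)=\max\{\gamma_{H_n}(p):u_n^0\ne0\}.
\]
Moreover, there are $c,C>0$, depending on $p$ and $u^0$, such that
\[
ce^{\gamma_p(u^0)t}\le\E\|u(t)\|^p\le Ce^{\gamma_p(u^0)t},\qquad t\ge0 .
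\]
\end{theorem}

\begin{proof}
The operators $e^{tA_i}$ and $\beta_{il}$ are self-adjoint. So the orthogonal complement of an invariant subspace is invariant, and the orthogonal projection commutes with these operators.

A nonzero invariant subspace $V$ meets some eigenspace $E$ of $A_1$ nontrivially, and $\dim E<\infty$. Choose an invariant $V'\subset V$ for which $V'\cap E$ has the least positive dimension, and take $0\ne f\in V'\cap E$. Any orthogonal splitting of $V(f)$ into two invariant subspaces splits $V(f)\cap E$. By the choice of $V'$, one summand contains $f$, and so equals $V(f)$. Thus $V(f)$ is minimal. Zorn's lemma and separability give the decomposition.

Suppose that the sum is infinite, and put $V_n=\bigoplus_{m\ge n}H_m$. By compactness, $\|U(1)|_{V_n}\|\to0$ a.s. Dominated convergence and \eqref{gam} give $p\lambda_{V_n}\le\gamma_{V_n}(p)\to-\infty$. Now
\[
\|u(t)\|^2=\sum_{m<n}\|U(t)u_m^0\|^2+\Big\|U(t)\sum_{m\ge n}u_m^0\Big\|^2 .
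\]
For large $n$, the last term has smaller exponents than a fixed nonzero term of the sum. Theorems \ref{sample} and \ref{moment}, applied to the finitely many other terms, give all the assertions. If the decomposition is finite, there is no last term.
\end{proof}

\begin{remark}
In the setting of \cite{bmy}, $A_i=\Delta+\alpha_i$ and there is one constant noise coefficient $\beta_i$ in each mode. We may take $H_n=\mathbb Ce_n$, where $-\Delta e_n=\lambda_ne_n$. On $H_n$ we have $\psi_i(f)=c_i\|f\|^p$. Equation \eqref{eigeq} says that $\gamma_{H_n}(p)+p\lambda_n$ is the Perron eigenvalue of
\[
\Gamma+\operatorname{diag}\Big(p\alpha_i+\frac{p(p-1)}2\beta_i^2\Big).
\]
The Donsker--Varadhan expression for this eigenvalue is the formula of \cite{bmy}. This case also shows that, under (H) alone, the exponents have no lower bound uniform in $u^0$.
\end{remark}

\begin{example}
Let $\mathcal O=(0,\pi)$, $N=2$, $\beta_{il}=0$, $A_1=\partial_x^2$ and $A_2=\partial_x^2+\eta x$. For $\eta=0$, the initial value $\sin nx$ has sample exponent $-n^2$.

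Now let $\eta>0$. The orthogonal projection onto an invariant subspace commutes with multiplication by $x$, so it is multiplication by an indicator function. It also commutes with $e^{tA_1}$, whose kernel is strictly positive. Hence it is $0$ or $I$, and $H$ is minimal. By Theorem \ref{sym}, all nonzero initial values have the same exponents.

The comparison principle gives $U(t)\sin x\ge e^{-t}\sin x$, and the energy estimate gives $\|U(t)\|\le e^{(\pi\eta-1)t}$. Therefore, for every deterministic $u^0\ne0$ and every $p>0$,
\[
-1\le\lambda(u^0)\le\frac{\gamma_p(u^0)}p\le\pi\eta-1 .
\]
Thus an arbitrarily small spatial variation in one mode can remove the dependence on the initial value found in \cite{bmy}.
\end{example}

\begin{thebibliography}{99}
\bibitem{ar} L. Arnold, A formula connecting sample and moment stability of linear stochastic systems, SIAM J. Appl. Math. 44 (1984), 793--802.
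\bibitem{bmy} J. Bao, X. Mao, C. Yuan, Lyapunov exponents of hybrid stochastic heat equations, Systems Control Lett. 61 (2012), 165--172.
\bibitem{bs} M. Bena\"im, E. Strickler, Random switching between vector fields having a common zero, arXiv:1702.03089.
\bibitem{bcm} S. Bonaccorsi, F. Cottini, D. Mugnolo, Random evolution equations: well-posedness, asymptotics, and applications to graphs, arXiv:2004.12971.
\bibitem{bg} Yu. A. Brudnyi, M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables, Math. USSR-Izv. 7 (1973), 345--356.
\bibitem{cm} F. Colonius, G. Mazanti, Decay rates for stabilization of linear continuous-time systems with random switching, arXiv:1511.06461.
\bibitem{ds} N. Dunford, J. T. Schwartz, Linear Operators, Part II, Interscience, 1963.
\bibitem{fk} H. Furstenberg, Y. Kifer, Random matrix products and measures on projective spaces, Israel J. Math. 46 (1983), 12--32.
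\bibitem{gs} M. Goldstein, W. Schlag, H\"older continuity of the integrated density of states for quasi-periodic Schr\"odinger equations and averages of shifts of subharmonic functions, Ann. of Math. 154 (2001), 155--203.
\bibitem{gl} Y. Guivarc'h, \'E. Le Page, Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions, Ann. Inst. H. Poincar\'e Probab. Statist. 52 (2016), 503--574.
\bibitem{hpry} M. Hairer, S. Punshon-Smith, T. Rosati, J. Yi, Lower bounds on the top Lyapunov exponent for linear PDEs driven by the 2D stochastic Navier--Stokes equations, arXiv:2411.10419.
\bibitem{hr} M. Hairer, T. Rosati, Spectral gap for projective processes of linear SPDEs, arXiv:2307.07472.
\bibitem{kr} N. V. Krylov, B. L. Rozovskii, Stochastic evolution equations, J. Soviet Math. 16 (1981), 1233--1277.
\bibitem{klp} S. Krymskii, A. Logunov, F. Pagano, Eigenfunctions with double exponential rate of localization, arXiv:2501.15354.
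\bibitem{lmr} S. D. Lawley, J. C. Mattingly, M. C. Reed, Stochastic switching in infinite dimensions with applications to random parabolic PDEs, arXiv:1407.2264.
\bibitem{lm} J.-L. Lions, E. Magenes, Non-Homogeneous Boundary Value Problems and Applications I, Springer, 1972.
\bibitem{ms} J. Mierczy\'nski, W. Shen, Spectral Theory for Random and Nonautonomous Parabolic Equations and Applications, Chapman \& Hall/CRC, 2008.
\bibitem{po} G. P\'olya, On the mean-value theorem corresponding to a given linear homogeneous differential equation, Trans. Amer. Math. Soc. 24 (1922), 312--324.
\bibitem{ro} K. Rowan, Superexponential dissipation enhancement on $\mathbb T^d$, arXiv:2509.02081.
\bibitem{ru} D. Ruelle, Characteristic exponents and invariant manifolds in Hilbert space, Ann. of Math. 115 (1982), 243--290.
\bibitem{st} D. Stacy, Lyapunov exponents for passive scalars in white-in-time flows, arXiv:2609.26588.
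\bibitem{te} R. Temam, Infinite-Dimensional Dynamical Systems in Mechanics and Physics, 2nd ed., Springer, 1997.
\end{thebibliography}

\end{document}
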